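\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Clustering under Arbitrary Constraints on the Centers:\\
Constant-Distortion Trees and a Dichotomy for Fair Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
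\maketitle

\begin{abstract}
A fair summary of a dataset is a set of $k$ centers that has small clustering cost and meets a quota for every demographic group. For the $k$-supplier objective, geometry and quotas can be separated: one computes disjoint balls without looking at the quotas, and then seeks a fair set that meets them all. We show that such a separation also exists for $k$-median and $k$-means. Every metric instance can be replaced by a random ultrametric instance on the same facilities, in which no set of centers becomes cheaper and every set becomes more expensive by at most a \emph{constant} factor in expectation. For $k$-median the factor is below $10.83$. Thus, under any constraint on the centers, general metrics are only a constant factor harder than trees. Classical tree embeddings lose a logarithmic factor.

We derive three results for fair $k$-median and $k$-means, all without violating any quota. For $t$ intersecting groups, we give a constant-factor approximation that is fixed-parameter tractable in $t$ alone. For disjoint groups, we give one that runs in $\Ot(nk)$ time. Finally, we classify all hereditary classes of group structures in which each facility belongs to boundedly many groups: each class either admits a constant factor in randomized polynomial time, or is NP-hard to approximate within any polynomial factor.
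\end{abstract}

\noindent\textbf{Keywords:} Fair Clustering $\cdot$ Tree Embeddings $\cdot$ Parameterized Approximation

\section{Introduction}
Summarizing a dataset means choosing a few items that stand for the rest. Suppose a survey is to be summarized by five hundred of its respondents. Every respondent should resemble a chosen one, and the chosen ones should reflect the population in gender, age and region. The first goal is a clustering objective, and the second is a system of quotas on the centers~\cite{KAM19}. Since each person has several attributes, the groups intersect. In general this makes the problem inapproximable~\cite{TOG21,TGOO22}.

Gadekar, Gionis and Thejaswi~\cite{GGT24} give tight $3$-approximations when the objective is the largest distance to a center, that is, for fair $k$-supplier. Their algorithm for disjoint groups is fast because it has two separate phases. A geometric phase selects well-spread clients and never reads the quotas. A combinatorial phase matches those clients to groups. For $t$ intersecting groups they repeat this about $2^{tk}$ times, and they name scalability in this case as an open challenge.

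For the sum objectives, $k$-median and $k$-means, we know of no comparable separation. A client no longer needs one ball to be hit: it pays at every distance scale. Constant-factor algorithms are therefore designed for one type of constraint at a time, usually by rounding a linear program that contains the constraint~\cite{KKNSS11,Swamy16,KLS18,HMV23}. The generic alternative is to embed the metric into a random tree~\cite{Bartal96,FRT04}, as done for fair clustering in~\cite{GT25}. This loses a logarithmic factor, which is unavoidable if individual distances must be preserved. We show that the loss disappears if one preserves only the cost of each set of centers.

\xhdr{Our contributions}
Table~\ref{tab:results} lists the results for $k$-median. They hold, with other constants, for $k$-means and every fixed power of the distance.
\begin{itemize}
\item Our main result replaces any metric instance by a random tree instance, distorting the cost of every set of centers by a constant factor in expectation (Theorem~\ref{thm:main}). The tree depends neither on $k$ nor on the constraints. Hence every constraint on the centers that can be handled on ultrametrics can be handled in all metrics (Corollary~\ref{cor:reduction}).
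\item For $t$ intersecting groups, we obtain a constant factor in time near-linear in $nk$ and exponential only in $t$ (Theorem~\ref{thm:fpt}). To our knowledge, no constant factor was known in time $f(t)\poly(n)$.
\item For any number of disjoint or nested groups, we obtain a constant factor in $\Ot(nk)$ time. With a bounded number of additional, arbitrary groups, the time remains polynomial (Theorem~\ref{thm:laminar}). An example is quotas on both gender and region, with arbitrarily many regions.
\item If each facility lies in boundedly many groups, these are the only hereditary group structures that admit any polynomial approximation factor in polynomial time, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:dichotomy}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Results for the $k$-median objective. The first row gives the factor lost in a reduction to trees. Our algorithms are randomized.}
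\label{tab:results}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Earlier work} & \multicolumn{2}{c}{This paper}\\
\cmidrule(r){2-3}\cmidrule(l){4-5}
Constraint & Ratio & Time & Ratio & Time\\
\midrule
Arbitrary & $O(\log n)$ & polynomial~\cite{FRT04} & $10.83$ & $\Ot(n^2)$\\
$t$ intersecting groups & $1+\frac2e+\epsilon$ & $f(k,t)\poly(n)$~\cite{TGOO22,TGOG24} & $10.83$ & $\Ot(nk+nt+2^{O(t^2\log t)}k^2)$\\
 & $O(\log k)$ & $(nk^t)^{O(1)}$~\cite{GT25} & & \\
Disjoint groups & $7.081+\epsilon$ & LP rounding~\cite{KLS18} & $7.081$ & $\Ot(nk)$\\
Disjoint plus $s$ other groups & \multicolumn{2}{c}{no constant known} & $7.081$ & $(k+1)^{O(s)}\poly(n)$\\
\bottomrule
\end{tabular}
\end{table}

\xhdr{Our techniques}
At each distance scale we repeatedly pick a random unassigned client as a \emph{pivot} and assign its unassigned neighbors to it. This is the pivot rule of Ailon, Charikar and Newman~\cite{ACN08}. We use a symmetry of the rule: $c$ is assigned to $p$ exactly as often as $p$ is assigned to $c$. So for any set $S$ of centers, even one unknown to the algorithm, the expected number of clients whose pivot is far from $S$ \emph{equals} the number of clients that are far from $S$. It thus suffices to preserve the balls around the pivots. These balls are well separated, and a slight enlargement nests them across scales. An individual client may be treated badly, but the total cost is preserved.

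On the resulting tree, we introduce the quotas one unit at a time. The Steinitz lemma shows that each step changes an optimal solution in a number of centers that depends only on $t$. When there are many groups, we use flows and exact matching instead.

\xhdr{Roadmap}
Section~\ref{sec:problem} fixes notation. Section~\ref{sec:algorithms} proves the main theorem and derives the algorithms. Section~\ref{sec:dichotomy} proves the dichotomy. Related work is in Section~\ref{sec:related}, and limitations and open problems are in Section~\ref{sec:conclusions}.

\section{Problem definition}\label{sec:problem}
Let $(U,d)$ be a metric space with $U=C\cup F$ and $|U|=n$, where $C$ is the set of clients and $F$ is the set of facilities. Distinct points may share a location. For $z\ge1$ and nonempty $S\subseteq F$, put
\[
\cost_z(S)=\sum_{c\in C}\mu_c\,d(c,S)^z .
\]
The client weights $\mu_c\ge0$ equal $1$ unless we call the instance weighted. The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

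\begin{definition}[Fair $(k,z)$-clustering]
We are also given $k\le|F|$, groups $G_1,\dots,G_t\subseteq F$, and integers $0\le\alpha_i\le\beta_i\le k$. A set $S\subseteq F$ is \emph{feasible} if $1\le|S|\le k$ and $\alpha_i\le|S\cap G_i|\le\beta_i$ for all $i$. The task is to minimize $\cost_z$ over feasible sets.
\end{definition}

Taking $\beta_i=k$ gives the lower-bound quotas of~\cite{GGT24}. We treat the size constraint as a group $G_0=F$ with $\alpha_0=1$ and $\beta_0=k$. Two sets $G,H$ \emph{cross} if $G\cap H$, $G\setminus H$ and $H\setminus G$ are all nonempty. A family with no crossing pair is \emph{laminar}, and we store it as a forest. We write $[\,\cdot\,]$ for the indicator of a condition.

\begin{definition}[Penalty hierarchy]
A \emph{penalty hierarchy} is a function
\[
h(S)=w_0+\sum_{A\in\HH}w_A\,[S\cap A=\emptyset]\qquad(S\subseteq F),
\]
where $\HH$ is a laminar family of nonempty subsets of $F$, and $w_0$ and all $w_A$ are nonnegative.
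\end{definition}

Throughout, $z$ and $\epsilon>0$ are constants, and distance queries and arithmetic operations take unit time. The notation $\Ot$ hides factors polylogarithmic in $n$ and in the ratio of the largest to the smallest positive distance. ``With high probability'' means with probability at least $1-1/n$.

\section{Approximation algorithms}\label{sec:algorithms}
We state the main theorem for a wider class of objectives, in which each client has its own cost function.

\begin{theorem}\label{thm:main}
For each client $c$, let $\varphi_c:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi_c(0)=0$. In time $\Ot(n|C|)$ one can sample a penalty hierarchy $h$ with $\Ot(|C|)$ sets such that, for every nonempty $S\subseteq F$,
\[
h(S)\ge\sum_{c\in C}\varphi_c\bigl(d(c,S)\bigr)\ \text{ always},
\qquad
\E\,h(S)\le\sum_{c\in C}\int_0^1\varphi_c\bigl(5\cdot4^{\theta}d(c,S)\bigr)\,d\theta .
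\]
In particular, for every weighted instance we obtain $h(S)\ge\cost_z(S)$ and $\E\,h(S)\le K_z\cost_z(S)$, where
\[
K_z=\frac{5^z(4^z-1)}{z\ln4}\le20^z,\qquad K_1<10.83,\qquad K_2<135.3 .
\]
\end{theorem}

\xhdr{Algorithm overview and comparison with previous work}
Classical tree embeddings~\cite{Bartal96,FRT04} try to keep the neighborhood of every point intact. Algorithm~\ref{alg:tree} protects only the neighborhoods of the pivots, and lets each pivot pay for the clients assigned to it. At a single scale, the pivots play the role of the good client set of~\cite{GGT24}. For the supplier objective any maximal well-separated set of clients will do, since every client is near an optimal center. For a sum objective, a pivot far from the optimal centers might collect many clients that are near them. Random pivots rule this out on average.

Given weights $\omega:C\to[0,\infty)$ and a radius $r$, the procedure $\textsc{Pivot}(\omega,r)$ starts with the set $R$ of clients of positive weight. While $R\neq\emptyset$, it draws a pivot $p\in R$ with probability $\omega(p)/\omega(R)$, sets $\pi(c)=p$ for every $c\in R$ with $d(c,p)\le r$, and removes these clients from $R$. Distinct pivots are more than $r$ apart. Sums weighted by $\omega$ omit the clients of weight zero.

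\begin{lemma}\label{lem:pivot}
For every function $g:C\to\mathbb{R}$, we have $\E\sum_c\omega(c)\,g(\pi(c))=\sum_c\omega(c)\,g(c)$.
\end{lemma}
\begin{proof}
Fix clients $c,p$ of positive weight, and condition on the set $R\ne\emptyset$ at the start of a round. Then
\[
\omega(c)\Pr[c\text{ is assigned to }p\text{ in this round}]
=\frac{\omega(c)\,\omega(p)}{\omega(R)}\,[c,p\in R]\,[d(c,p)\le r].
\]
The right side is symmetric in $c$ and $p$. Averaging over $R$ and summing over the rounds gives $\omega(c)\Pr[\pi(c)=p]=\omega(p)\Pr[\pi(p)=c]$. Hence
\[
\E\sum_c\omega(c)g(\pi(c))=\sum_p\omega(p)g(p)\sum_c\Pr[\pi(p)=c]=\sum_p\omega(p)g(p).\qedhere
\]
\end{proof}

\begin{algorithm}[t]
\caption{Sampling a penalty hierarchy}\label{alg:tree}
\DontPrintSemicolon
\KwIn{clients $C$, facilities $F$, metric $d$, functions $\varphi_c$}
\KwOut{a penalty hierarchy $h$}
$\delta,D\gets$ the smallest positive and the largest client--facility distance\;
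Draw $\theta\in[0,1)$ uniformly, put $r_i=4^{i+\theta}\delta/20$, and let $L$ be the least index with $r_L\ge D$\;
Put $\omega_0(c)=\varphi_c(5r_1)$, and $\omega_i(c)=\varphi_c(5r_{i+1})-\varphi_c(5r_i)$ for $1\le i<L$\;
$\PP_0\gets$ the partition of $F$ into singletons\;
\For{$i=0,\dots,L-1$}{
  $\pi_i\gets\textsc{Pivot}(\omega_i,3r_i)$\;
  \ForEach{pivot $p$ of $\pi_i$}{
    $A_{i,p}\gets$ the union of the blocks of $\PP_i$ that contain a facility within distance $r_i$ of $p$\;
    $w_{i,p}\gets\sum_{c:\pi_i(c)=p}\omega_i(c)$\;
  }
  $\PP_{i+1}\gets\PP_i$ with each nonempty $A_{i,p}$ merged into one block\;
}
\Return $h(S)=\sum_{i,p}w_{i,p}\,[S\cap A_{i,p}=\emptyset]$
\end{algorithm}

\xhdr{Proof of Theorem~\ref{thm:main}}
If all client--facility distances are zero, take $h=0$. Otherwise run Algorithm~\ref{alg:tree}.

\emph{Laminarity.} We show by induction that $\PP_i$ is a partition of $F$ into blocks of diameter at most $r_i$. This is clear for $i=0$. Suppose it holds for $i$. If one block were included in both $A_{i,p}$ and $A_{i,q}$, then $d(p,q)\le3r_i$, which forces $p=q$. So the sets $A_{i,p}$ are disjoint. Every facility of $A_{i,p}$ is within $2r_i$ of $p$, so each new block has diameter at most $4r_i=r_{i+1}$. This completes the induction.

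The nonempty sets $A_{i,p}$ are blocks of successively coarser partitions, so they form a laminar family. We put the penalties of empty sets into $w_0$ and add up the penalties of equal sets. Then $h$ is a penalty hierarchy.

Say that $S$ \emph{pays} for $(i,p)$ if $S\cap A_{i,p}=\emptyset$. The rest of the proof uses two facts.
\begin{enumerate}
\item[(a)] If $S$ does not pay for $(i,p)$, then every $c$ with $\pi_i(c)=p$ has $d(c,S)\le3r_i+2r_i=5r_i$.
\item[(b)] If $S$ pays for $(i,p)$, then $d(p,S)>r_i$.
\end{enumerate}
Note that
\[
h(S)=\sum_c\sum_{i<L}\omega_i(c)\,[S\text{ pays for }(i,\pi_i(c))],
\qquad
\sum_{i<j}\omega_i(c)=\varphi_c(5r_j)\quad(1\le j\le L).
\]

\emph{Lower bound on $h$.} Consider a client with $x=d(c,S)>0$. Then $5r_0<\delta\le x\le r_L$. Let $j\ge1$ be the least index with $x\le5r_j$. By (a), $S$ pays for $(i,\pi_i(c))$ at every level $i<j$ with $\omega_i(c)>0$. So $c$ contributes at least $\varphi_c(5r_j)\ge\varphi_c(x)$.

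\emph{Upper bound on $\E\,h$.} Fix $S$ and condition on $\theta$. Use (b), and then Lemma~\ref{lem:pivot} with $g(p)=[d(p,S)>r_i]$:
\[
\E[h(S)\mid\theta]\le\sum_{i<L}\E\Bigl[\sum_c\omega_i(c)\,[d(\pi_i(c),S)>r_i]\Bigm|\theta\Bigr]
=\sum_c\sum_{i<L}\omega_i(c)\,[d(c,S)>r_i].
\]
A client with $d(c,S)=0$ contributes nothing to the right side. A client with $x=d(c,S)>0$ contributes $\varphi_c(5r_j)$, where $j\ge1$ is now the least index with $r_j\ge x$. The number $\log_4(r_j/x)$ lies in $[0,1)$ and differs from $\theta$ by a constant modulo $1$. It is therefore uniformly distributed, which gives the stated integral. For $\varphi_c(x)=\mu_cx^z$, the integral equals $K_z\mu_cx^z$.
\hfill$\square$

\xhdr{Time complexity}
There are $L=O(1+\log(D/\delta))$ levels. Each takes $O(n|C|)$ time and creates at most $|C|$ sets.

\medskip
A penalty hierarchy is itself a clustering instance on a tree. This gives the general reduction.

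\begin{corollary}\label{cor:reduction}
From a weighted instance $(C,F,d)$ one can sample, in polynomial time, a weighted ultrametric instance on the same facilities whose cost $\cost'_z$ satisfies
\[
\cost_z(S)\le\cost'_z(S)\quad\text{and}\quad\E\,\cost'_z(S)\le K_z\cost_z(S)
\qquad\text{for all nonempty }S\subseteq F.
\]
Consequently, let $\mathcal F$ be any family of nonempty subsets of $F$. An $a$-approximation for $\min_{S\in\mathcal F}\cost_z(S)$ on weighted ultrametric instances gives, with one call, an expected $aK_z$-approximation in every metric.
\end{corollary}
\begin{proof}
We represent $h$ exactly. Delete the sets of weight zero from $\HH$, and add $F$ as the root; a nonempty $S$ never pays for $F$. Put $T(A)=\sum_{B\in\HH,\,B\subsetneq A}w_B$. Define $\mu(F)=1$ and, for a child $B$ of $A$,
\[
\mu(B)=\mu(A)\,\frac{T(B)+w_B}{T(A)} .
\]
These numbers are positive, and the children of a nonminimal set $A$ have total weight $\mu(A)$. Give $A$ the height $\eta(A)=T(A)/\mu(A)$. Minimal sets have height $0$, and $\eta(A)-\eta(B)=w_B/\mu(B)$ for each child $B$ of $A$.

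For each minimal set $A$, create a client of weight $\mu(A)$, and regard it as a member of $A$ and its ancestors. Let the $z$-th power of the distance between two distinct points be the height of the smallest set containing both. This is an ultrametric. By telescoping, the $z$-th power of the distance from the client of $A$ to $S$ is $\sum w_B/\mu(B)$, taken over the sets $B\supseteq A$ that miss $S$. The clients in $B$ have total weight $\mu(B)$, so the total cost is $h(S)-w_0$. One more client, of suitable weight and at a common large distance from all other points, contributes $w_0$.

If $S$ is the output of the $a$-approximation and $S^*$ is optimal for the original instance, then $\E\cost_z(S)\le\E\,h(S)\le a\,\E\,h(S^*)\le aK_z\cost_z(S^*)$.
\end{proof}

The distortion cannot be brought close to $1$. The following bound is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
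In Theorem~\ref{thm:main}, $K_z$ cannot be replaced by a constant smaller than $3^z$, regardless of running time.
\end{proposition}

We next apply Theorem~\ref{thm:main} to intersecting groups.

\begin{theorem}\label{thm:fpt}
For fair $(k,z)$-clustering with $t\ge2$ arbitrary groups, a $(K_z+\epsilon)$-approximation can be found with high probability in time $\Ot(nk+nt+2^{O(t^2\log t)}k^2)$.
\end{theorem}

\xhdr{Algorithm overview and comparison with previous work}
The algorithms of~\cite{TGOO22,GGT24} guess the group memberships of all $k$ centers. We instead minimize $h$ exactly, starting with all bounds equal to zero and raising them one unit at a time. Intermediate bounds may be infeasible, so we turn them into penalties.

Let $m=t+1$ and $\chi(S)=(|S\cap G_i|)_{i=0}^t$. Fix $M>h(\emptyset)$, and define
\[
\Psi(S)=h(S)+\sum_{i=0}^t\psi_i(\chi_i(S)),
\qquad
\psi_i(x)=M\max\{0,\ \alpha_i-x,\ x-\beta_i\}.
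\]
If the bounds can be met, every minimizer of $\Psi$ meets them and minimizes $h$ subject to them.

We use the Steinitz lemma~\cite{GS80}: vectors of $[-1,1]^m$ that sum to zero can be ordered so that all partial sums lie in $[-m,m]^m$. The way we apply it comes from integer programming~\cite{EW20,EHK18}. Put $Q=(2m+1)^m$.

\begin{lemma}\label{lem:sensitivity}
Let $\Psi'$ arise from $\Psi$ by changing one bound by one, with $\alpha\le\beta$ before and after. If $S$ minimizes $\Psi$, then some minimizer $S'$ of $\Psi'$ satisfies $|S\sd S'|\le2Q$.
\end{lemma}
\begin{proof}
Choose a minimizer $S'$ of $\Psi'$ with $|S\sd S'|$ smallest.

\emph{Moves.} Process the sets of $\HH$ in order of size. Inside the current set, pair an unpaired element of $S\setminus S'$ with an unpaired element of $S'\setminus S$ for as long as both exist. Call the resulting pairs and the leftover single elements \emph{moves}. They partition $S\sd S'$.

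Just after $A\in\HH$ is processed, every paired element of $A$ has its partner in $A$, and the unpaired elements of $A\cap(S\sd S')$ all come from the same one of $S,S'$. Thus all moves that change $|S\cap A|$ change it in the same direction. For any union $X$ of moves, $|(S\sd X)\cap A|$ and $|(S'\sd X)\cap A|$ therefore lie between $|S\cap A|$ and $|S'\cap A|$, and have the same sum as these two numbers. Since $x\mapsto\max\{0,1-x\}$ is convex,
\begin{equation}\label{eq:h}
h(S\sd X)+h(S'\sd X)\le h(S)+h(S').
\end{equation}

\emph{Grouping the moves.} Write $v(X)=\chi(S\sd X)-\chi(S)$ and $u=\chi(S')-\chi(S)$. The vectors of the individual moves lie in $\{-1,0,1\}^m$ and sum to $u$. For each $i$, add $|u_i|$ copies of $-\operatorname{sign}(u_i)e_i$, where $e_i$ is the $i$-th unit vector. The collection now sums to zero. Split it into minimal nonempty zero-sum subcollections. In a Steinitz ordering of such a subcollection, the nonempty partial sums are distinct integer points of $[-m,m]^m$. So it has at most $Q$ members. It contains a move, because the added vectors cannot cancel each other.

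We have partitioned $S\sd S'$ into nonempty sets $X_1,\dots,X_b$, each a union of at most $Q$ moves. Each coordinate of $v(X_a)$ is zero or has the sign of the same coordinate of $u$, and $\sum_av(X_a)=u$. It remains to show that $b\le1$.

\emph{Exchange.} Suppose $b\ge2$, and let $j$ be the group whose bound changed. Let $X$ be the part with the smallest $|v_j(X)|$, and put $v=v(X)$. Then $v_j=0$ or $|v_j|<|u_j|$. With $x=\chi(S)$ and $x'=\chi(S')$, we claim that for every $i$,
\begin{equation}\label{eq:psi}
\psi_i(x_i+v_i)+\psi'_i(x'_i-v_i)\le\psi_i(x_i)+\psi'_i(x'_i).
\end{equation}
For $i\ne j$ this is convexity of $\psi_i=\psi'_i$. For $i=j$ and $v_j=0$ it is an equality.

Let $i=j$ and $0<v_j<u_j$. The increment $\psi_j(y+1)-\psi_j(y)$ is $-M$ for $y<\alpha_j$, is $M$ for $y\ge\beta_j$, and is $0$ otherwise. As the bounds moved by at most one,
\[
\psi_j(y+1)-\psi_j(y)\le\psi'_j(y'+1)-\psi'_j(y')\qquad\text{for all integers }y<y'.
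\]
Since $x_j<x'_j-v_j$, we may sum this over $(y,y')=(x_j+a,\ x'_j-v_j+a)$ for $0\le a<v_j$, which gives~\eqref{eq:psi}. The case $u_j<v_j<0$ follows by exchanging $(\psi_j,x_j)$ with $(\psi'_j,x'_j)$.

Adding \eqref{eq:h} and \eqref{eq:psi} gives $\Psi(S\sd X)+\Psi'(S'\sd X)\le\Psi(S)+\Psi'(S')$. Since $S$ minimizes $\Psi$, the set $S'\sd X$ minimizes $\Psi'$. It is closer to $S$ than $S'$ is, a contradiction.
\end{proof}

\xhdr{Proof of Theorem~\ref{thm:fpt}}
When all bounds are zero, $\emptyset$ minimizes $\Psi$. Raise the upper bounds to their values, and then the lower bounds. This takes at most $2km$ unit steps. After each step we update the current minimizer $S$ by dynamic programming.

Facilities with the same group memberships and the same smallest containing set in $\HH\cup\{F\}$ are interchangeable. They form at most $2^t(|\HH|+1)$ classes, and we store $S$ by its count in each class. Build a binary tree whose leaves are the classes and in which every set of $\HH$ is a node. The states of a node with facility set $A$ are the integer vectors $y$ with $\|y-\chi(S\cap A)\|_\infty\le2Q$. A state prescribes the group counts of the new solution inside $A$. At a leaf, a state has value $0$ if it is attainable and $\infty$ otherwise. At an inner node, its value is the least total value of two child states that sum to $y$. In both cases we add $w_A$ if $A\in\HH$ and $y_0=0$. At the root we add $\sum_i\psi'_i(y_i)$ and take the best state. Every set within distance $2Q$ of $S$ is represented, so by Lemma~\ref{lem:sensitivity} we find a minimizer of $\Psi'$.

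The final set $S$ minimizes $h$ over the feasible sets. If $S^*$ is an optimal clustering, then $\E\cost_z(S)\le\E\,h(S^*)\le K_z\cost_z(S^*)$.

To save time we first replace $C$ by a coreset~\cite{CSS21}. In time $\Ot(nk)$ and with constant success probability, this gives $\Ot(k)$ weighted points that preserve the cost of every set of at most $k$ centers within a factor $1\pm\epsilon'$, for any fixed $\epsilon'>0$. For small enough $\epsilon'$, Markov's inequality shows that one run has ratio $K_z+\epsilon$ with constant probability. We return the cheapest of $O(\log n)$ independent runs.
\hfill$\square$

\xhdr{Time complexity}
On the coreset, Algorithm~\ref{alg:tree} takes $\Ot(nk)$ time and $|\HH|=\Ot(k)$. Forming the classes takes $\Ot(nt)$ time. Each of the at most $2km$ dynamic programs has $2^t\,\Ot(k)$ nodes and examines $(4Q+1)^{2m}=2^{O(t^2\log t)}$ pairs of states per node. Evaluating the cost of a solution takes $O(nk)$ time.

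\xhdr{Hardness of approximation}
An exponential dependence on $t$ is needed. Under the Exponential Time Hypothesis, one cannot decide in time $2^{o(t\log t)}$ whether $Ax=b$ has a nonnegative integer solution, even for $A\in\{0,1\}^{t\times\ell}$ with $\ell,\|b\|_\infty=O(t\log t)$~\cite{KPW20}. Take $\|b\|_\infty$ facilities per column, $k=|F|$ and $\alpha=\beta=b\neq0$. This rules out every approximation ratio in time $2^{o(t\log t)}\poly(n)$.

\medskip
Many groups can be handled if few of them cause crossings. Here the constant can also be improved. Define
\[
K'_z=\min_{\tau>1}\Bigl(\frac{3\tau-1}{\tau-1}\Bigr)^z\,\frac{\tau^z-1}{z\ln\tau}.
\]
The choices $\tau=2.36$ and $\tau=2.24$ give $K'_1<7.081$ and $K'_2<53.01$.

\begin{theorem}\label{thm:laminar}
If the groups form a laminar family, a $(K'_z+\epsilon)$-approximation for fair $(k,z)$-clustering can be found with high probability in time $\Ot(nk)$. If they form a laminar family after $s$ given groups are removed, the same holds in time $(k+1)^{O(s)}$ times a polynomial in the input size.
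\end{theorem}

\xhdr{Algorithm overview and comparison with previous work}
We solve a flow problem, so we can afford to replace the tree by an acyclic network. This avoids merging balls. The resulting chains of intersecting balls, and hence the constants, are those of Krishnaswamy, Li and Sandeep~\cite{KLS18}. They obtain their balls by iteratively rounding a linear program that contains the constraints. Ours come from Lemma~\ref{lem:pivot}, before any constraint is read. The difference matters already for $s=1$. There, deciding whether the optimum is zero includes bipartite exact matching: locations and disjoint groups are the two sides, facilities are the edges, and the extra group is the set of red edges. The natural linear program does not decide this problem.

\xhdr{Proof of Theorem~\ref{thm:laminar}}
\emph{Penalties.} Let $\kappa=(3\tau-1)/(\tau-1)$ and $r_i=\tau^{i+\theta}\delta/(\kappa\tau)$. Define $L$ and $\omega_i$ as in Algorithm~\ref{alg:tree}, with $\varphi_c(x)=\mu_cx^z$ and with $\kappa$ in place of $5$. Let $\pi_i=\textsc{Pivot}(\omega_i,2r_i)$. The \emph{ball} $(i,p)$ consists of the facilities within $r_i$ of the pivot $p$, and has penalty $w_{i,p}$ as before. Balls of the same level are disjoint.

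Form an acyclic graph on the facilities, the balls and a sink. For each facility $f$, include the path that starts at $f$, visits the balls containing $f$ in order of level, and ends at the sink. A \emph{routing} of $S$ chooses, for every $f\in S$, any path of this graph from $f$ to the sink. It pays for the balls that lie on no chosen path. Let $h'(S)$ be the least total penalty of a routing of $S$.

Consecutive balls on a path intersect, and their levels increase. So if a path from $f$ visits $(i,p)$ and $\pi_i(c)=p$, then
\[
d(c,f)\le2r_i+r_i+2\sum_{j<i}r_j\le\kappa r_i .
\]
Thus every routing satisfies fact (a), with $\kappa$ in place of $5$. The routing that sends each facility along its own path satisfies fact (b). The calculations in the proof of Theorem~\ref{thm:main} now give $h'(S)\ge\cost_z(S)$ and, for the best $\tau$, $\E\,h'(S)\le K'_z\cost_z(S)$. Using a coreset and repetition as before, it suffices to minimize $h'$ over the feasible sets within a factor $1+\epsilon'$.

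\emph{Laminar groups.} We may assume that the groups are distinct and nonempty, so there are $O(n)$ of them. Add the tree of groups, rooted at $G_0$, with arcs directed away from the root. The arc entering $G_i$ has lower bound $\alpha_i$ and capacity $\beta_i$; the arc entering $G_0$ comes from the sink. Each facility receives an arc of capacity $1$ from the smallest group containing it. Split each ball into an entry and an exit, joined by two parallel arcs. One of them has capacity $1$ and a \emph{reward} equal to the ball's penalty. All remaining arcs have capacity $k$, and no other arc has a reward.

An integral circulation decomposes into a feasible set $S$ and a routing of $S$. Conversely, each feasible set with a routing gives a circulation that collects the rewards of all visited balls. So a circulation of maximum reward minimizes $h'$. To find it, let the arc entering $G_0$ start at a new source, and enforce each lower bound by a very large reward on the first $\alpha_i$ units of its arc. The network is then acyclic, has $\Ot(n)$ arcs, and carries at most $k$ units. Successive shortest paths solve it in $\Ot(nk)$ time.

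\emph{Extra groups.} Build the circulation network for the laminar part, and let $N$ be the number of balls. Guess the largest single penalty $W$ paid by an optimal solution for $h'$, with $W=0$ if none is paid. Give lower bound $1$ to the arcs with reward above $W$, and drop their rewards. If $W>0$, round the other rewards down to multiples of $\epsilon'W/N$. This changes the penalty of any solution by at most $\epsilon'W$, which is at most $\epsilon'$ times the optimum. After scaling, all rewards are integers bounded by $N/\epsilon'$.

Replace each arc by as many parallel unit arcs as its capacity, and mark as many of them \emph{mandatory} as its lower bound. Form a bipartite graph with vertices $a^-$ and $a^+$ for each unit arc $a$. Join $a^-$ to $b^+$ if the head of $a$ is the tail of $b$. Also join $a^-$ to $a^+$ if $a$ is not mandatory. A perfect matching is a permutation of the arcs, and the arcs it does not fix form a circulation containing all mandatory arcs. Every such circulation arises in this way.

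The total reward and the $s$ numbers of centers in the extra groups are sums over the arcs used. The latter numbers lie in $\{0,\dots,k\}$. So all $s+1$ quantities can be encoded in one integer arc weight in base $k+1$, with the reward in the most significant position. Give each edge $a^-b^+$ with $b\ne a$ the weight of $a$, and give the other edges weight zero. A perfect matching of prescribed total weight can be found, if one exists, in randomized time polynomial in the size of the graph and the largest weight~\cite{MVV87,CGM92}. We try every total that satisfies the extra quotas, and keep the solution of largest reward.
\hfill$\square$

\medskip
The same network gives a $3$-approximation for the $k$-supplier objective with these groups. Guess the optimal radius $r$, use a single level of balls of radius $r$ with unit client weights, and require every ball to be visited.

\section{A dichotomy for intersecting groups}\label{sec:dichotomy}
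We now ask which group structures can be approximated at all. The \emph{pattern} of an instance is the set of membership vectors in $\{0,1\}^t$ that occur among its facilities. A class of patterns is \emph{hereditary} if it is closed under removing vectors and under deleting and permuting coordinates. It has \emph{frequency $\Delta$} if every vector has at most $\Delta$ ones. This is the situation with $\Delta$ protected attributes, each having arbitrarily many values. The class is \emph{nearly laminar} if, for some constant $s$, each of its patterns becomes laminar after at most $s$ groups are deleted.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal C$ be a hereditary class of patterns of bounded frequency. Consider fair $k$-median, $k$-means and $k$-supplier on instances whose pattern is in $\mathcal C$.
\begin{enumerate}
\item If $\mathcal C$ is nearly laminar, they have randomized polynomial-time approximations with ratios $7.081$, $53.01$ and $3$, respectively.
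\item Otherwise, each is NP-hard to approximate within any polynomial factor. This holds even on ultrametrics, with all $\alpha_i=1$ and $\beta_i=k$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, take a maximal collection of crossing pairs of groups in which no group is used twice. It has at most $s$ pairs, and removing its groups leaves a laminar family. Apply Theorem~\ref{thm:laminar} and the remark after it.

In the second case, such maximal collections are arbitrarily large. Take one with $b$ pairs $(G_j,H_j)$. For each pair choose three \emph{witness} vectors, from $G_j\setminus H_j$, $H_j\setminus G_j$ and $G_j\cap H_j$. Call two pairs adjacent if a witness of one belongs to a group of the other. With frequency $\Delta$, this graph has at most $3\Delta b$ edges. It therefore has an independent set of size at least $b/(6\Delta+1)$. Keep only the groups and witnesses of $q$ independent pairs. We conclude that, for every $q$, the class contains the pattern $P_q$ with groups $G_1,H_1,\dots,G_q,H_q$ and three vectors for each $j$: membership in $G_j$ only, in $H_j$ only, and in exactly these two groups.

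We reduce from three-dimensional matching, adapting a reduction of Lenstra, Shmoys and Tardos~\cite{LST90}. Let $V_1,V_2,V_3$ be disjoint sets of size $N$, and let $q$ triples in $V_1\times V_2\times V_3$ be given. We may assume that every element lies in a triple and, by repeating triples, that each $x\in V_1$ lies in $\deg(x)\ge2$ triples.

Create one \emph{site} for each element of $V_2\cup V_3$, and $\deg(x)-1$ sites for each $x\in V_1$. Let $k=q+N$ be the number of sites, and put one client at each site. For the $j$-th triple $(x,y,y')$, create
\begin{itemize}
\item a facility at the site of $y$ that belongs only to $G_j$;
\item a facility at the site of $y'$ that belongs only to $H_j$;
\item at each site of $x$, a facility that belongs to $G_j$ and $H_j$.
\end{itemize}
The pattern is $P_q$. Every group requires one center, and $q\le k$ centers suffice for this. Distinct points have distance $1$ within a site and $2^n$ otherwise.

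Suppose there is a perfect matching. For each of its triples, open the facilities at $y$ and $y'$. For each $x$, let the other $\deg(x)-1$ triples open their facilities at distinct sites of $x$. This solution is feasible and has one center per site, so its cost is at most $k$ under each objective.

Conversely, a feasible solution of cost below $2^n$ has a center at every site, and hence exactly one. For each $x$, some triple containing $x$ has no center at a site of $x$. To meet its two quotas, this triple opens its facilities at both $y$ and $y'$. These $N$ triples are disjoint, because no site has two centers. So they form a perfect matching. The gap $2^n/k$ exceeds every polynomial.
\end{proof}

\section{Related work}\label{sec:related}
Quotas on centers were proposed for data summarization by Kleindessner, Awasthi and Morgenstern~\cite{KAM19}. For bottleneck objectives, the method of hitting disjoint balls gives factor $3$ for matroid center~\cite{CLLW16}, fair $k$-center~\cite{JNN20} and fair $k$-supplier~\cite{GGT24}. Chakrabarty and Negahbani~\cite{CN19} reduce $k$-supplier with outliers, under any down-closed constraint, to a problem about hitting disjoint sets. Theirs is the closest precedent we know for Corollary~\ref{cor:reduction}, and it concerns a single distance scale.

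For sum objectives, constant factors are known under a matroid or a knapsack constraint~\cite{KKNSS11,Swamy16,KLS18}, and for disjoint groups with range quotas~\cite{HMV23}. With several knapsack constraints, iterative rounding leaves a bounded number of facilities fractional~\cite{GMZ21}. For a fixed number of intersecting groups, one can guess the number of centers with each membership vector and call a matroid median algorithm. This gives a constant factor with up to $(k+1)^{2^t}$ calls. Better ratios than ours are possible in time exponential in $k$~\cite{TGOO22,TGOG24}. The logarithmic ratios of~\cite{GT25} also allow capacities, and that paper shows inapproximability on trees even when the quotas are easy to meet.

The ordering of Mettu and Plaxton~\cite{MP03} is an earlier structure that does not depend on $k$. It supplies one good solution for each $k$, whereas Theorem~\ref{thm:main} estimates the cost of all solutions. Random choices that preserve weights in expectation also drive the LP rounding of Byrka et al.~\cite{BGH26}. There they act on fractional facilities, and lead to ratios below $2$ for unconstrained $k$-median~\cite{BGH26b}.

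Eisenbrand, Rohwedder and W\k{e}grzycki~\cite{ERW24} prove sensitivity bounds for the existence of matroid bases with prescribed weights. Lemma~\ref{lem:sensitivity} concerns optimal solutions, in the simpler setting of laminar families.

\section{Conclusions, limitations and open problems}\label{sec:conclusions}
\xhdr{Conclusions}
When constraints concern only the set of centers, the metric affects the approximability of $k$-median and $k$-means by at most a constant factor. For fair summaries, this removes $k$ from the exponential part of the running time. It also identifies which hereditary group structures of bounded frequency can be approximated.

\xhdr{Limitations}
Theorem~\ref{thm:main} bounds the expected total cost and promises nothing to an individual client. It does not cover constraints on the assignment of clients, such as capacities. Its constants are larger than those of specialized algorithms for unconstrained clustering. The dependence on $t$ in Theorem~\ref{thm:fpt} is steep, and we have not evaluated the algorithms experimentally.

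\xhdr{Open problems}
The best distortion for $k$-median lies between $3$ and $10.83$. The best dependence on $t$ lies between $2^{\Omega(t\log t)}$ and $2^{O(t^2\log t)}$, assuming the Exponential Time Hypothesis. It also remains to extend Theorem~\ref{thm:dichotomy} to classes of unbounded frequency.

\appendix
\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Fix an integer $q\ge5$, and let $N$ be large in terms of $q$. The clients are $1,\dots,N$, and the facilities are all subsets $X\subseteq\{1,\dots,N\}$. Put $d(c,X)=1$ if $c\in X$, and $d(c,X)=3$ otherwise. Two clients, or two facilities, are at distance $2$. This is a metric.

Color the clients independently and uniformly with $q$ colors, and let $S$ be the set of color classes. Then $\cost_z(S)=N$. Let $\nu$ be the distribution of one color class, which is a product measure on $F$.

Fix any penalty hierarchy $h$ with $h\ge\cost_z$ on all nonempty sets. Call $A\in\HH$ \emph{large} if $\nu(A)\ge q^{-2}$, and \emph{small} otherwise. Let $W$ be $w_0$ plus the total weight of the small sets. The set $S$ meets a given small set with probability at most $1/q$, so
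\[
\E_S\,h(S)\ge(1-1/q)\,W .
\]

We now bound $W$ from below. The minimal large sets are disjoint, so there are at most $q^2$ of them. Let $A$ be one of them, and draw $X$ from $\nu$. By the bounded differences inequality~\cite{McD89}, the Hamming distance from $X$ to the nearest member of $A$ deviates from its mean by $\lambda$ or more, in a given direction, with probability at most $e^{-2\lambda^2/N}$. This distance is zero with probability at least $q^{-2}$, so its mean is at most $\sqrt{N\ln q}$. For large $N$, it therefore exceeds $N/q^3$ with probability less than $1/(2q^2)$. Also, $|X|>2N/q$ has probability at most $1/2$.

Hence some facility $X_0$ with $|X_0|\le2N/q$ is within Hamming distance $N/q^3$ of a member of every minimal large set. Let $S'$ consist of $X_0$ and one such member from each minimal large set. Together, the facilities of $S'$ contain at most $3N/q$ clients, and $S'$ meets every large set. So
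\[
W\ge h(S')\ge\cost_z(S')\ge3^z(1-3/q)N .
\]

Thus $\E_S\,h(S)\ge3^z(1-4/q)N$ for every $h$ that dominates the cost. By averaging, for any distribution over such $h$ there is a fixed $S$ with $\E\,h(S)\ge3^z(1-4/q)\cost_z(S)$. Letting $q$ grow proves the proposition.
\hfill$\square$

\end{document}
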